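\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\mF}{\mathcal{F}}

\title{The Communication Complexity of Instant-Runoff Voting:\\ A Short Proof by Narrow Escapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How many bits must $n$ voters send, in the worst case, to determine the winner of Instant-Runoff Voting (IRV) among $m$ candidates?
De Panafieu, Durand and Lang (2026) showed that the answer is $\Theta(n(\log m)^2)$, by constructing a fooling set for $n$ a multiple of $m!$.
We give a simpler proof with a different fooling set, in which the winner escapes elimination as narrowly as possible, round after round.
One altered ballot then eliminates the winner directly, and the set is counted by choosing one subset of voters per round.
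The proof applies to all $m\ge4$ and $n\ge 12m^2$, with ties broken by a fixed order on the candidates.
For $n>24m^2$, the lower bound holds under every tie-breaking rule.
\end{abstract}

\section{Introduction}

Ranking a long list of candidates is a burden for voters, and much of a ranking may have no effect on the result.
The \emph{communication complexity} of a voting rule measures how much of this burden is unavoidable, even when the questions put to the voters may depend on earlier answers.

\emph{Instant-Runoff Voting} (IRV) repeatedly removes a candidate with the fewest first places.
It lends itself well to interaction, since a voter needs to be consulted again only when her current favorite is removed.
Conitzer and Sandholm~\cite{CS05} showed that this costs $O(n(\log m)^2)$ bits for $n$ voters and $m$ candidates, and that $\Omega(n\log m)$ bits are necessary.
De Panafieu, Durand and Lang~\cite{PDL26} recently proved that the upper bound has the right order.

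We give a simpler proof of their theorem, with the same tie-breaking convention, for all $m\ge4$ and $n\ge12m^2$.
The idea is to keep the eventual winner at the bottom of the tally.
In each round before the final, the winner shares last place with the candidate about to be removed, and everybody else is at least two votes ahead.
One more vote for the departing candidate would eliminate the winner.
A protocol must therefore find out exactly who supports the departing candidate.
With $j$ rivals left, these supporters are about $n/(2j)$ of the $n$ voters, and identifying them takes on the order of $(n/j)\log j$ bits.
Summing over $j$ gives $n(\log m)^2$.

Section~\ref{sec:background} compares this argument with earlier work, and Section~\ref{sec:framework} fixes the model.
Section~\ref{sec:main} proves both bounds and then treats other tie-breaking rules.
Section~\ref{sec:small} extends the result to smaller electorates, and Section~\ref{sec:discussion} closes with some remarks.

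\section{Background and Related Work}\label{sec:background}

\subsection{Communication and Manipulation in IRV}

We use the model and the protocol of Conitzer and Sandholm~\cite{CS05}, who also brought the fooling set method~\cite{KN97} to the study of common voting rules.
Ayadi \emph{et al.}~\cite{ABLP19} refine that protocol and evaluate it in practice.
Calibrating scores so that a single ballot decides an elimination is an older idea: it underlies the proof by Bartholdi and Orlin~\cite{BO91} that manipulating IRV is NP-complete.

\subsection{The Earlier Proof of the Tight Bound}

The proof in~\cite{PDL26} starts from profiles containing all $m!$ rankings equally often, so that all candidates are tied in every round.
Rankings are grouped by their \emph{signature}, the list of candidates that they successively support.
Each group is replaced by a representative, designed so that a disturbed count sends all later transfers to one rival of the winner.
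The size of the resulting family is a multinomial coefficient with $2^{m-1}$ parts.
It is estimated through Wilf's formula for permutations with prescribed records, Stirling's formula with control of the error terms, and identities for sums over subsets.

From that proof we keep the fixed elimination order, the exchange of a single ballot, and the idea of distinguishing profiles only by what the count sees.
Our sets $S_j$ record, candidate by candidate, what signatures record voter by voter.
What we change is the pattern of scores, and this shortens both halves of the argument.
Since the exchange eliminates the winner itself, we need neither representatives nor an analysis of the later transfers.
Since the other candidates have votes to spare, counting reduces to the inequality $\binom{js}{s}\ge j^s$, and no permutations are enumerated.

\section{Framework}\label{sec:framework}

\subsection{Profiles and Instant-Runoff Voting}

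There are $n$ voters, and the candidates are $0,\dots,m-1$.
A \emph{profile} assigns to each voter a linear order on the candidates, her \emph{ballot}.
As in~\cite{PDL26}, $P^{-v}+Q^v$ is the profile in which voter $v$ votes as in $Q$ and everyone else as in $P$.
Logarithms are in base~$2$.

Given a set of \emph{active} candidates, a voter \emph{supports} the one that she ranks highest, and the \emph{score} of a candidate is its number of supporters.
IRV starts with all candidates active and eliminates one of lowest score per round, until only the winner is left.
Except in Section~\ref{sec:ties}, we follow~\cite{PDL26} and eliminate the largest index in case of a tie.

\subsection{Protocols and Fooling Sets}

In a deterministic protocol, the bits sent so far determine either the output or the voter who sends the next bit.
That bit depends only on her ballot and on the earlier bits.
Only the voters' bits are charged.
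The \emph{communication complexity} of IRV is the least worst-case cost of a protocol that always outputs the winner.

A \emph{mixture} of profiles $P$ and $Q$ gives each voter her ballot from $P$ or her ballot from $Q$.
A set $\mF$ of profiles with a common winner is a \emph{fooling set} if any two distinct members have a mixture with another winner.
Such a set forces a cost of at least $\log|\mF|$~\cite{KN97}.
Indeed, if two profiles produce the same transcript, then so do all their mixtures, by induction on the bits sent.
The members of $\mF$ thus reach distinct leaves of the binary tree of the protocol.

\section{Communication Complexity of IRV}\label{sec:main}

After recalling the upper bound, we define a family $\mF$ (Section~\ref{sec:def}), check that it is a fooling set (Section~\ref{sec:fool}), and bound its size (Section~\ref{sec:count}).

\subsection{The Protocol of Conitzer and Sandholm}

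Each voter first names her favorite candidate.
After each elimination, the supporters of the eliminated candidate name their favorite among those remaining.
The lowest of $j$ scores is at most $\lfloor n/j\rfloor$, so the total cost is at most
\begin{equation}\label{eq:upper}
n\lceil\log m\rceil+\sum_{j=2}^{m}\Bigl\lfloor\frac nj\Bigr\rfloor\lceil\log j\rceil
=O\bigl(n(\log m)^2\bigr).
\end{equation}

\subsection{Definition of the Fooling Set}\label{sec:def}

Let $m\ge4$ and $n\ge12m^2$.
For $1\le j\le m-1$, we call \emph{stage $j$} the tally with active set $\{0,\dots,j\}$, and we put
\[
t_j=\Bigl\lfloor\frac{n}{2j}\Bigr\rfloor+1 .
\]
Stages are defined for every profile, whether or not its IRV count passes through them.

\paragraph{Narrow profiles.}
A profile is \emph{narrow} if
\begin{itemize}
\item at each stage $j\ge1$, candidate $0$ has score exactly $t_j$;
\item at each stage $j\ge2$, candidate $j$ also has score exactly $t_j$, and each of the \emph{bystanders} $1,\dots,j-1$ has score at least $t_j+2$.
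\end{itemize}
For example, with $m=4$ and $n=240$, a narrow profile may have these scores:
\[
\begin{array}{c|cccc}
\text{candidate} & 0 & 1 & 2 & 3\\ \hline
\text{stage }3 & \mathbf{41} & 103 & 55 & \mathbf{41}\\
\text{stage }2 & \mathbf{61} & 118 & \mathbf{61} & \\
\text{stage }1 & \mathbf{121} & 119 & &
\end{array}
\]
Candidate $0$ wins, but would be eliminated first if one more voter ranked $3$ on top.

\paragraph{Fooling set.}
Let $S_j(P)$ be the set of voters who support candidate $j$ at stage $j$ of a profile $P$.
The \emph{trace} of $P$ is the sequence $(S_2(P),\dots,S_{m-1}(P))$.
We form $\mF$ by keeping one narrow profile for each trace that occurs among narrow profiles.

\subsection{Proof of the Fooling Set Property}\label{sec:fool}

In a narrow profile, each stage $j\ge2$ eliminates candidate $j$, who loses the tie with $0$.
Candidate $0$ then wins, because $t_1>n/2$.

Take $P\ne Q$ in $\mF$, and any $j\ge2$ with $S_j(P)\ne S_j(Q)$.
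Both sets have size $t_j$, so there is a voter $v\in S_j(Q)\setminus S_j(P)$.
We show that $0$ loses in the mixture $H=P^{-v}+Q^v$.

At any stage $i\ge2$, passing from $P$ to $H$ moves at most one vote.
Every bystander therefore still has at least $t_i+1$ votes, while one of the candidates $0$ and $i$ has at most $t_i$.
So stage $i$ of $H$ can only eliminate $0$ or $i$, and the count reaches stage $j$ unless $0$ has already lost.
At stage $j$, the vote of $v$ has moved to candidate $j$.
Hence $0$ has at most $t_j$ votes and every other active candidate has at least $t_j+1$, so $0$ is eliminated.
Thus $\mF$ is a fooling set.

\subsection{Cardinality of the Fooling Set}\label{sec:count}

We build narrow profiles by running the count backwards, inserting the candidates $j=2,\dots,m-1$ in turn.
Candidate $j$ has to take $g_j=t_{j-1}-t_j$ supporters from candidate $0$, and its remaining $s_j=t_j-g_j$ supporters from the bystanders.
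The definition of $t_j$ gives $g_j>\frac{n}{2j(j-1)}-1$ and $s_j>\frac nj-\frac{n}{2(j-1)}-1$.
As $g_j$ and $s_j$ are integers and $n\ge12m^2$, we get
\begin{equation}\label{eq:numbers}
g_j\ge6,\qquad s_2\ge0,\qquad s_j\ge\frac{n}{4j}-1\ge\frac{n}{5j}\quad\text{for } j\ge3 .
\end{equation}

\paragraph{Inserting a candidate.}
On the candidates $\{0,1\}$, we obtain a narrow profile, with empty trace, by letting exactly $t_1$ voters prefer $0$.
Now let $j\ge2$ and take any narrow profile on $\{0,\dots,j-1\}$.
Each of its candidates has at least $t_{j-1}-2$ supporters (for $j=2$, use $n-t_1\ge t_1-2$), hence at least $t_j+2$ by~\eqref{eq:numbers}.
Set aside all $t_{j-1}$ supporters of $0$, and $t_j+2$ supporters of each of $1,\dots,j-1$.
Call the other voters \emph{free}.

Pick $g_j$ supporters of $0$ and \emph{any} $s_j$ free voters.
Put candidate $j$ at the top of their ballots and at the bottom of all others.
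At stage $j$, candidates $0$ and $j$ now have $t_j$ votes each, and every bystander keeps at least $t_j+2$.
The stages below $j$ are unchanged.
So the new profile is narrow, and its trace is the old trace followed by the set of picked voters.

\paragraph{Counting the choices.}
The number of free voters is $f_j=n-t_{j-1}-(j-1)(t_j+2)$.
It is at least $js_j$, because
\[
f_j-js_j=(n-2jt_j)+(j-1)(g_j-2)\ge-2j+4(j-1)\ge0 .
\]
We can thus form $s_j$ disjoint groups of $j$ free voters and pick one voter from each group.
This extends every trace in at least $j^{s_j}$ different ways.
By~\eqref{eq:numbers},
\[
\log|\mF|\;\ge\;\sum_{j=2}^{m-1}s_j\log j\;\ge\;\frac n5\sum_{j=3}^{m-1}\frac{\log j}{j}\;=\;\Omega\bigl(n(\log m)^2\bigr).
\]
For the last step, the indices $j\ge\sqrt m$ satisfy $\log j\ge\frac12\log m$, and their reciprocals sum to $\Omega(\log m)$.
Together with~\eqref{eq:upper}, this proves the theorem of de Panafieu, Durand and Lang in the following form.

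\begin{theorem}\label{thm:main}
For all $m\ge4$ and $n\ge12m^2$, IRV with ties broken by index has communication complexity $\Theta(n(\log m)^2)$, with absolute implied constants.
\end{theorem}

As soon as $m\ge6$, this range contains all the values $n=\ell\,m!$ used in~\cite{PDL26}.

\subsection{Discussion of the Tie-Breaking Rule}\label{sec:ties}

The lower bound used tie-breaking only to let $0$ survive its tie with $j$ in a narrow profile.
As in~\cite{PDL26}, we can replace this convention by additional voters.
We first double the electorate, so that they cannot override a margin of one vote.

Let $n>24m^2$ and $N=\lfloor(n-1)/2\rfloor$, so that $N\ge12m^2$, and construct $\mF$ for $N$ voters.
Turn each $N$-voter profile $P$ into an $n$-voter profile $P^*$ as follows: duplicate every voter, add a fixed ballot with $0$ on top and, if $n$ is even, add a fixed ballot with $1$ on top.
At every stage, each score is doubled and then increased by at most one.
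All strict inequalities between scores are therefore preserved, and a tie between $0$ and $j\ge2$ becomes a strict lead for $0$.

Consequently, for $P\in\mF$, every round of $P^*$ has a unique lowest candidate, and $0$ wins.
The defeat of $0$ in the profile $H$ of Section~\ref{sec:fool} was deduced from strict inequalities alone.
So $0$ also loses in $H^*$, however ties are broken, and $H^*$ is a mixture of $P^*$ and $Q^*$.
Hence $\{P^*\mid P\in\mF\}$ is a fooling set of size $|\mF|$.

\begin{theorem}
For all $m\ge4$ and $n>24m^2$, IRV with any tie-breaking rule has communication complexity $\Omega(n(\log m)^2)$.
\end{theorem}

The upper bound~\eqref{eq:upper} matches this whenever ties can be broken from the information that the protocol collects.

\section{A Related Setting: Small Electorates}\label{sec:small}

We return to ties broken by index and relax the condition $n\ge12m^2$.

\paragraph{Lower bound.}
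Let $m\ge4$ and $n\ge192$, and put $m'=\min\{m,\lfloor\sqrt{n/12}\rfloor\}\ge4$.
Construct $\mF$ on $m'$ candidates and append the other candidates to the bottom of every ballot.
In the members of $\mF$ and in the mixtures $H$, each of the first $m'$ candidates starts with at least $t_{m'-1}-1\ge1$ votes.
The appended candidates have none, so they are eliminated first and transfer nothing.
We still have a fooling set, and it gives the lower bound $\Omega(n(\log m')^2)$, where $\log m'=\Omega(\log\min\{n,m\})$.
With~\eqref{eq:upper}, this yields the following.

\begin{theorem}
Fix $\varepsilon>0$. For all $m\ge4$ and $n\ge\max\{192,m^\varepsilon\}$, IRV with ties broken by index has communication complexity $\Theta(n(\log m)^2)$, with implied constants depending only on $\varepsilon$.
\end{theorem}

\paragraph{Fewer voters.}
A condition of this kind is necessary.
The terms of~\eqref{eq:upper} with $j>n$ vanish, so the protocol costs $O(n\log m+n(\log n)^2)$ bits.
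This is $o(n(\log m)^2)$ when $\log n=o(\log m)$.

\section{Discussion}\label{sec:discussion}

The proof shows that the protocol of Conitzer and Sandholm is matched round by round.
With about $j$ candidates left, the protocol spends on the order of $(n/j)\log j$ bits, and the same round contributes this order to $\log|\mF|$.

We have not tried to optimize constants.
The finer enumeration in~\cite{PDL26} gives an asymptotic equivalent for the log-cardinality of its fooling set, with a larger leading constant than the one obtained here.
That paper also treats single-peaked preferences, IRV-Average and the multiwinner rule STV, which we have not revisited.

\end{document}
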